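# Large Kohonen Networks Learn a Fixed Linear Motor Map Despite Large Initial Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ritter and Schulten extended Kohonen's algorithm by an error-correction rule for learning ballistic movements. Their convergence theorem requires a relative initial error below one. We show that a large network needs no such smallness condition. We retain their step size bound and the simplifications of their network analysis: a common target matrix, equiprobable units and a fixed neighborhood function, for instance a Gaussian. The desired velocities are bounded and occur in all directions. If the starting values lie in a fixed compact set avoiding an explicit exceptional set, then all $N$ units converge to the correct matrix with probability at least $1-Ke^{-cN}$. The exceptional set has measure zero for arms with at least two joints. For bounded, independent, identically distributed starting values and a sufficiently small step size we obtain an exact dichotomy: either the same bound holds, or convergence is impossible for every $N$. The constants $K,c$ are not explicit.

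## 1. Introduction

A motor system that learns from its own trial movements sees only the examples which its present state can generate. If that state is poor, the informative movements may never occur, and practice may cease to help. Sanger [3] identified such failure modes for controllers trained by gradient descent.

Ritter and Schulten [1] encountered this difficulty in learning the matrix $A_0$ which converts a desired velocity into a torque pulse. With $B=A_0^{-1}A-I$ denoting the relative error of an estimate $A$, their Theorem 1 gives convergence of a single unit if $\|B\|<1$ initially. Their Theorem 2 exhibits wrong fixed points that attract larger errors. For units coupled as in Kohonen's algorithm, an approximate small-step calculation then replaces the condition by one on the mean of $\|B\|$ over the network, with critical value one plus a correction (see also [2, Ch. 15]).

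The later positive results known to us concern modified procedures. Rolf and Steil [4] prove convergence for linear systems when exploratory noise is added to the commands. Leibovich et al. [5] use a full least squares fit to a batch of trials.

In this contribution the algorithm is left unchanged. Under the assumptions of Section 2 we show that a large network tolerates errors of any prescribed size, even if every unit starts from a value at which it would certainly fail in isolation. We also determine all exceptions. The proof has two parts. First, a finite sequence of trials can create a small region of nearly correct units. Second, such a region is likely to take over the network, whatever bounded values the other units hold.

The second part is a stochastic lattice analogue of Kanel's theorem that a sufficiently large patch propagates in a reaction-diffusion equation of ignition type (see [6]). Nucleation followed by growth is a familiar mechanism, and isoperimetric estimates have been used for related problems with noisy local interactions [7]. Here no noise is added to the states, so we must prove that nucleation is possible at all.

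Section 3 states the result, Sections 4 and 5 contain the two parts, and Section 6 combines them.

## 2. Model and Algorithm

The units form a grid $\Lambda=\{1,\dots,L\}^d$ with $N=L^d$. Edge effects are included throughout. Unit $y$ holds an estimate $A(y,t)$ of an invertible $n\times n$ matrix $A_0$. As in Section 5 of [1], a trial consists of three steps, all random choices being independent:

o) Select a *winner* $z$ uniformly from $\Lambda$.

i) Draw a desired velocity $u$, apply the torque $\tau=A(z,t)u$, observe $v=A_0^{-1}\tau$, and form $A^*=A(z,t)+\epsilon(\tau-A(z,t)v)v^T$.

ii) Set $A(y,t+1)=A(y,t)+h(y-z)(A^*-A(y,t))$ for all $y$.

We always write $B=A_0^{-1}A-I$ and $C=I+B$. With $B=B(z,t)$, the trial reads

$$B^*=B(I-\epsilon vv^T),\qquad v=Cu,\tag{1}$$

$$B(y,t+1)=(1-h(y-z))B(y,t)+h(y-z)B^*.\tag{2}$$

The winner itself therefore obeys (1) with step size $\epsilon_0=h(0)\epsilon$.

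Let $\|\cdot\|$ denote the euclidean vector and matrix norms, and let $|s|=\sum_i|s_i|$ for lattice vectors. We make three standing assumptions.

**(H)** The function $h:\mathbb Z^d\to[0,1]$ is independent of $L$ and $t$, is even in each coordinate, and decays at least exponentially. It is positive at $0$ and at the nearest neighbors of $0$, and $h(s)<1$ for $s\ne0$.

**(U)** The law $\nu$ of $u$ satisfies $\|u\|^2\le\alpha$. For some $r_0>0$, every line through the origin contains a point of $\operatorname{supp}\nu$ of norm at least $r_0$.

**(E)** All starting values lie in $\mathcal B=\{\|B\|\le M\}$, and $0<\epsilon<2/(\alpha(1+M)^2)$.

Gaussians of height at most one satisfy (H). Every bounded isotropic law not concentrated at $0$ satisfies (U), including the random unit vectors used in [1]. The step size bound is that of Theorem 1 of [1], but $M>0$ is now arbitrary.

For every matrix $G$, Eq. (1) gives

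$$\|GB\|^2-\|GB^*\|^2=\epsilon(2-\epsilon\|v\|^2)\|GBv\|^2\ge0.\tag{3}$$

Hence all values remain in $\mathcal B$. Let $\sigma>0$ be the least eigenvalue of $\mathbb E\,uu^T$. Since $\|CB\|\ge\|B\|/2$ for $\|B\|\le1/2$, we also have

$$\mathbb E(\|B\|^2-\|B^*\|^2)\ge\kappa\|B\|^2\quad\text{for }\|B\|\le\tfrac12,\tag{4}$$

where $\kappa=\frac14\epsilon\sigma(2-\epsilon\alpha(1+M)^2)\in(0,\frac14]$. Finally, put $\beta=1-\max_{s\ne0}h(s)>0$.

## 3. Traps of the Learning Rule and Range of Convergence

We first describe the situations in which cooperation cannot help. For subspaces $W\subsetneq V$ of $\mathbb R^n$ and for vectors $p\neq0$, define

$$\mathcal T(V,W)=\{B:\ B\mathbb R^n\subset V,\ CV\subset W\},\qquad \mathcal T(p)=\{pq^T:\ p\cdot q\le-1\}.$$

We call these sets *traps* of the first and second kind. They are convex. In a trap $C$ has an eigenvalue $\le0$, so that $\|B\|\ge1$.

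Equation (1) can be written as

$$C^*=C(I-\epsilon Buv^T),\qquad \det C^*=(1-\epsilon\,v\cdot Bu)\det C.\tag{5}$$

If $B\in\mathcal T(V,W)$, then $CBu\in W$, and hence $B^*\in\mathcal T(V,W)$. If

$$\epsilon\alpha M(1+M)\le1,\tag{6}$$

then (5) preserves the inequality $\det C\le0$. As $\det(I+pq^T)=1+p\cdot q$, it then also preserves $\mathcal T(p)\cap\mathcal B$. Together with (2), this proves

**Lemma 1:** Let all starting values lie in the same trap, and assume (6) if it is of the second kind. Then $\|B(y,t)\|\ge1$ for all $y$ and $t$.

The union of all traps is the closed set

$$\mathcal E=\{\det C=0\}\ \cup\ \{\operatorname{rank}B=1,\ \det C<0\}.$$

It has Lebesgue measure zero for $n\ge2$. Our main result says that a large network meets no other obstacle.

**Theorem 1:** Assume (H), (U), (E) and one of the following:

(a) The starting values are arbitrary elements of a fixed compact set $\mathcal S\subset\mathcal B\setminus\mathcal E$.

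(b) The starting values are independent with a common law $\mu$ whose support is not contained in any single trap.

Then there are $K,c>0$, depending only on $d,h,\nu,\epsilon,M$ and on $\mathcal S$ or $\mu$, such that for every grid size

$$\mathbb P\Big(\lim_{t\to\infty}A(y,t)=A_0\text{ for all }y\Big)\ge1-Ke^{-cN},\tag{7}$$

$$\mathbb E\|B(y,t)\|^2\le K\big(e^{-ct/N}+e^{-cN}\big)\quad\text{for all }y,t.\tag{8}$$

Three remarks are in order. First, under (6), Lemma 1 and case (b) cover every starting law on $\mathcal B$. The probability of convergence is either zero for all $N$ or obeys (7). For $n\ge2$, every law with a density obeys (7).

Second, the effect requires averaging between units. If $h$ takes only the values $0$ and $1$, as for isolated units, and (6) holds, then a network with $\det C\le0$ at every unit retains this property forever. For example, let all units of a two-jointed arm start from $C=\operatorname{diag}(-1,2)$. In isolation each of them fails with certainty, whereas Gaussian coupling gives (7).

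Third, the form of the bounds cannot be improved in general. If $\mu$ gives equal weight to $B=0$ and $B=-I$, the network starts in a trap with probability $2^{-N}$. If $h$ is supported on $k<N$ points, a given unit receives no adjustment during $t$ trials with probability at least $(1-k/N)^t$.

We shall treat (a) and (b) together. Let $\mathcal P$ be a weakly compact family of laws on $\mathcal B$, none supported in a trap, and let the starting values be independent with laws $\mu_y\in\mathcal P$. The two cases are $\mathcal P=\{\delta_B:B\in\mathcal S\}$ and $\mathcal P=\{\mu\}$.

## 4. Analysis of the Attainable Matrices

In this section we work on $\mathbb Z^d$ and choose the trials ourselves. Fix an array $\boldsymbol\mu=(\mu_y)$ of laws on $\mathcal B$. A *program* consists of a finite set $D$ of units, starting values in $\operatorname{supp}\mu_y$ for $y\in D$, and finitely many trials with winners in $D$ and velocities in $\operatorname{supp}\nu$. The resulting values on $D$ depend continuously on these data and do not involve other units. In particular, $D$ may be enlarged at will.

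Let $\mathcal K$ be the closure of the set of matrices held by some unit after some program. It is compact and contains every $\operatorname{supp}\mu_y$. It is invariant under (1) with step size $\epsilon_0$ and $u\in\operatorname{supp}\nu$.

We shall often use the following sequence of trials, called a *slide* along a unit vector $e$. Keep the winner fixed, and at each step choose $u\in\operatorname{supp}\nu$ with $\|u\|\ge r_0$ and $v\in\mathbb Re$. This is possible by (U): take $u$ parallel to $C^{-1}e$, or in $\ker C$ if $C$ is singular. Starting from $B$, the winner holds

$$B(I-\theta_tee^T),\qquad 1-\theta_t=\prod_{i<t}(1-\epsilon_0\|v_i\|^2).$$

By (E) there is $c_0>0$ with

$$(1-\theta_t)^2\le\exp\Big(-c_0\sum_{i<t}\|v_i\|^2\Big).\tag{9}$$

If the sum diverges, then $\theta_t\to1$. Otherwise the product converges and $v_i\to0$, so the limiting $C$ is singular. Thus a slide has a limit $\theta\in[0,2]$, and *either $\theta=1$ or the limiting $C$ is singular*. If the initial $C$ is invertible, then

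$$\det\big(I+B(I-\theta ee^T)\big)=(1-\theta+\theta\,e^TC^{-1}e)\det C.\tag{10}$$

Call $\boldsymbol\mu$ *recurrent* if there are lattice vectors $a_k$ with $|a_k|\to\infty$ and $\mu_{y+a_k}\to\mu_y$ weakly for all $y$.

**Lemma 2:** Let $\boldsymbol\mu$ be recurrent and $B_1,B_2\in\mathcal K$. Suppose that either

i) $B_2\ne0$ minimizes $\|GB\|$ on $\mathcal K$ for some invertible $G$, or

ii) $C$ is singular for all $B\in\mathcal K$ near $B_2$.

Then $B_2+s(B_1-B_2)\in\mathcal K$ for a sequence of positive $s$ tending to zero.

**Proof:** It suffices to find one such $s\in[\beta/2,1/2]$ and to iterate. Fix a small $\delta>0$ and take programs approximating $B_1$ and $B_2$. Translate the second by $a_k$ and run it after the first. As $k\to\infty$, both the necessary change of its starting values and the mutual influence of the programs tend to zero. We obtain distinct units $x,z$ holding matrices $B_1',B_2'$ within $\delta$ of $B_1,B_2$.

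In case i), fix a unit vector $e$ with $B_2e\ne0$ and let $z$ slide along $e$. By minimality,

$$\|GB_2\|^2\le\|GB_2'\|^2-\big(1-(1-\theta_t)^2\big)\|GB_2'e\|^2.$$

Thus $(1-\theta_t)^2\ge1-O(\delta)$ for all $t$, and (9) gives $\sum\|v_i\|^2=O(\delta)$. All matrices $B^*$ sent out by $z$ are therefore within $O(\delta)$ of $B_2$, and they converge to a matrix $B''$ with $I+B''$ singular. In case ii) the same holds with $B''=B_2'$, by always choosing $v=0$.

If $h(x-z)>0$, stop after the least number $k$ of trials with $s=(1-h(x-z))^k\le1/2$. Then $s\ge\beta/2$, and $x$ holds $sB_1+(1-s)B_2+O(\delta)$.

Otherwise take a nearest neighbor path $z=z_0,z_1,\dots$ to $x$, and let $z_j$ be its first point with $h(x-z_j)>0$. By (H), $z_j\ne x$. The trials at $z_0$ bring $z_1$ arbitrarily close to $B''$. A unit holding exactly $B''$ can send it out unchanged any number of times, using $u\in\ker(I+B'')$. By continuity and induction along the path, $z_j$ can be brought arbitrarily close to $B''$ without affecting $x$. We then finish as before with $z_j$ in place of $z$.

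Letting $\delta\to0$ along a sequence for which $s$ converges proves the lemma. ∎

**Theorem 2:** If $\boldsymbol\mu$ is recurrent and $0\notin\mathcal K$, then $\mathcal K$ is contained in a trap.

**Proof:** We distinguish two cases.

*Case A: some element of $\mathcal K$ has invertible $C$.*

*Step 1: the minimizers.* For symmetric positive definite $G$, let $-Q$ minimize $\|GB\|$ on $\mathcal K$. By (3), applied with $\epsilon_0$, a minimizer satisfies $BCu=0$ on $\operatorname{supp}\nu$. Hence $Q^2=Q\ne0$. Lemma 2 i) and minimality yield

$$\operatorname{Tr}\,Q^TG^2(B+Q)\le0\quad\text{for all }B\in\mathcal K.\tag{11}$$

Consequently $\|GB\|^2\ge\|GQ\|^2+\|G(B+Q)\|^2$. The minimizer is therefore unique, and by compactness it depends continuously on $G$. Put $P=I-Q$.

*Step 2: $Q$ is an orthogonal projection.* On the segment from $-Q$ to an element with invertible $C$, the polynomial $\det C$ has finitely many zeros. Lemma 2 thus gives $B_k\in\mathcal K$ with $C_k$ invertible and $C_k\to P$.

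Let $e$ be a unit vector in $\ker Q^T$, and let $\Pi_k$ be the spectral projection of $C_k^T$ for the eigenvalues inside the circle $|\zeta-1|=1/2$. The Cauchy integral formula gives $\Pi_k\to P^T$ and $(C_k^T)^{-1}\Pi_k\to P^T$. Hence $e_k=\Pi_ke/\|\Pi_ke\|$ satisfies $e_k\to e$ and $e_k^TC_k^{-1}e_k\to1$.

For large $k$, (10) shows that the slide of $B_k$ along $e_k$ cannot end at a singular $C$. It therefore ends at $B_k(I-e_ke_k^T)$. In the limit, $-Q(I-ee^T)\in\mathcal K$, and minimality forces $Qe=0$. Thus $\ker Q^T=\ker Q$, as claimed.

*Step 3: $Q$ is independent of $G$.* The integer $\|Q\|^2=\operatorname{rank}Q$ is continuous in $G$, hence constant. Uniqueness of the minimizer for $G=I$ shows that $Q$ itself is constant.

Let $U$ be the range of $Q$. Since $(B+Q)Q=CQ$, letting $G^2\to xx^T$ in (11) gives $x^TCQx\le0$ for every $x$. The component of $x$ in $U^\perp$ enters linearly and is arbitrary. Therefore, throughout $\mathcal K$,

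$$PBQ=0,\qquad x^TCx\le0\quad(x\in U).\tag{12}$$

*Step 4: every $B\in\mathcal K$ has range in $U$.* If $C$ is invertible, $v$ can have any direction. Applying (12) before and after a trial gives $PBv\,(Qv)^T=0$ for all $v$. As $Q\neq0$, this implies $PB=0$.

Suppose now that $PB_2\ne0$ for some $B_2\in\mathcal K$. Then all nearby elements have singular $C$. Apply Lemma 2 ii) with an element $B_1$ having invertible $C$. It produces $B\in\mathcal K$ with invertible $C$ and $PB=(1-s)PB_2\ne0$, a contradiction.

If $U=\mathbb Rp$, this step and (12) give $\mathcal K\subset\mathcal T(p)$.

*Step 5: $\dim U\ge2$ is impossible.* For $B\in\mathcal K$ put $J=-C|_U$. By Step 4, $J$ is invertible exactly when $C$ is. Lemma 2 i) lets us replace $J$ by $sJ$ for arbitrarily small $s>0$.

We claim that every invertible $J$ is symmetric. For a unit vector $e\in U$ put $a=e^TJe\ge0$ and $\gamma=e^TJ^{-1}e$. Slide along $e$. At the limit, (12) gives $-a+\theta(1+a)\le0$, that is, $\theta\le a(1-\theta)$. Thus $\theta\neq1$, so the limiting $C$ is singular, and (10) gives $1-\theta=\theta\gamma$. It follows that $\theta>0$ and $a\gamma\ge1$.

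In particular, $S=(J+J^T)/2$ is positive definite. Take for $e$ an eigenvector of $S$, so that $Se=ae$, and put $x=J^{-1}e$. Then $x^TSx=x\cdot e=\gamma$, whence

$$(x-e/a)^TS(x-e/a)=1/a-\gamma\le0.$$

So $Je=ae$ for all these eigenvectors, and $J=S$.

A trial with $0\neq u\in U$ has $v=-Ju$ and replaces $J$ by

$$J'=J-\epsilon_0(I+J)vv^T=J\big(I-\epsilon_0(I+J)uu^TJ^T\big).$$

If $J$ is invertible and sufficiently small, $J'$ is invertible. Both are then symmetric, which forces $Jv$ to be parallel to $v$. Every direction of $U$ occurs as $v$, so $J$ is a scalar matrix. If $J$ is small enough, the same argument applies to $J'$. But $J-J'$ has rank one, so $\dim U=1$. This completes Case A.

*Case B: $C$ is singular throughout $\mathcal K$.*

By Lemma 2 ii), the closed set $\mathcal K$ meets the interior of every segment joining two of its points. It is therefore convex and has interior points in its affine hull. Let $\mathcal A$ be the affine hull of $I+\mathcal K$, and let $\mathcal L=\mathcal A-\mathcal A$. Polynomial identities extend from $I+\mathcal K$ to $\mathcal A$. Thus all $C\in\mathcal A$ are singular, and by (1) and (U),

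$$Y(C,u):=(C-C^2)u\,(Cu)^T\in\mathcal L\qquad(C\in\mathcal A,\ u\in\mathbb R^n).$$

Choose $C_0\in\mathcal A$ of maximal rank, a column $x\neq0$ with $C_0x=0$, and a row $\xi_0\neq0$ with $\xi_0C_0=0$. Then $\xi_0Yx=0$ for all $Y\in\mathcal L$ (cf. [8]). Indeed, in bases adapted to $C_0$, a minor of $C_0+tY$ of order $\operatorname{rank}C_0+1$ would otherwise have a nonzero linear term. Hence

$$\big(\xi_0(C-C^2)u\big)\big(x^TCu\big)=0\quad\text{on }\mathcal A\times\mathbb R^n,$$

and one of these polynomial factors vanishes identically. If it is the second, then $\mathcal K\subset\mathcal T(\mathbb R^n,x^\perp)$. Otherwise $\xi_0$ belongs to the space of rows

$$E=\{\xi:\ \xi(C-C^2)=0\text{ for all }C\in\mathcal A\}.$$

For $\xi\in E$, $C\in\mathcal A$ and $Y\in\mathcal L$, substituting $C+tY$ in this definition gives

$$\xi(Y-CY-YC)=0,\qquad \xi Y^2=0.\tag{13}$$

Take $Y=Y(C',u)$. Then $\xi Y=0$, hence $\xi CY=0$, and therefore $\xi C(C'-C'^2)u=0$; the last equation is trivial if $C'u=0$. So $E$ is invariant under right multiplication by $\mathcal A$, and hence by $\mathcal L$.

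By (13), elements of $\mathcal L$ anticommute on $E$, and products of two of them commute there with $C_0$. In particular, products of more than $\dim\mathcal L$ elements vanish on $E$. Choose a nonzero row $\xi=\xi_0Y_1\cdots Y_{2j}$ with $Y_i\in\mathcal L$ and $j\ge0$ maximal. Then $\xi C_0=0$ and $\xi YY'=0$ for all $Y,Y'\in\mathcal L$. Consequently

$$\xi C(I-C')=\xi C(C-C')=\xi(C-C_0)(C-C')=0\qquad(C,C'\in\mathcal A).$$

Let $V$ be the sum of the ranges of all $I-C'$, and put $W=\{x\in V:\xi x=0\}$. Each $C\in\mathcal A$ maps $V$ into $V$, and by the last equation into $W$. Since $\xi(I-C_0)=\xi\ne0$, we have $W\neq V$. Thus $\mathcal K\subset\mathcal T(V,W)$. ∎

We now turn this result into a probability bound. Fix $r>0$. A *recipe* specifies a finite sequence of winners and a center $o$, leaving the starting values and velocities random. It *succeeds* if afterwards $\|B(y)\|<1/8$ whenever $|y-o|\le r$.

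**Lemma 3:** There are $p_0>0$ and finitely many recipes such that, for every $\boldsymbol\mu\in\mathcal P^{\mathbb Z^d}$, one of them succeeds with probability at least $p_0$.

**Proof:** Success is an open condition on finitely many variables, so its probability is lower semicontinuous in $\boldsymbol\mu$. The arrays for which every recipe has success probability zero thus form a compact, translation invariant set. Suppose it is nonempty.

Birkhoff's recurrence theorem states that a continuous self-map of a nonempty compact metric space has a point which is the limit of a subsequence of its own iterates [9, Ch. 1]. Applied to a lattice shift, it provides a recurrent array in our set. For this array $\mathcal K\supset\operatorname{supp}\mu_0$ lies in no trap, so $0\in\mathcal K$ by Theorem 2.

Some program therefore produces a unit of norm below $1/8$. By (2) and (3), trials with such a winner preserve this property wherever it holds, and sufficiently many of them confer it on the winner's nearest neighbors. We can thus extend it to a ball of radius $r$. The data of the resulting program lie in the support of their joint law. Its winners therefore form a recipe with positive success probability, a contradiction.

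The open sets on which a given recipe succeeds with probability above $1/k$, $k\ge1$, consequently cover $\mathcal P^{\mathbb Z^d}$. A finite subcover proves the lemma. ∎

## 5. Spreading of a Correct Region through the Network

In this section the trials are random and the initial configuration in $\mathcal B^\Lambda$ is arbitrary. We measure the error with a weight of width $R$. Averaging can increase the weighted error at a relative rate of order $R^{-2}$. The boundary between accurate and inaccurate units decreases it at a rate of order $R^{-1}$. For large $R$ the second effect prevails.

Choose $R_0\ge1$ such that $H_2=2\sum_sh(s)|s|^2e^{|s|/R_0}$ is finite, and let $R\ge R_0$ be an integer. Define $g$ on $[1,L]$ by $g(1)=0$ and $g'(x)=R^{-2}\min(R,x-1,L-x)$. Then

$$|x-x'|/R-1\le|g(x)-g(x')|\le|x-x'|/R.\tag{14}$$

For $o\in\Lambda$, let $\pi_o$ be the product probability measure on $\Lambda$ proportional to $\exp(-\sum_i|g(y_i)-g(o_i)|)$.

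We have $\sum_{k\ge0}e^{1-k/R}\le6R$. By (14), each one-dimensional normalizing sum thus lies between $\max(1,\min(L,R)/e)$ and $\min(L,12R)$. Since the unnormalized weight is symmetric in $o$ and $y$, this gives

$$(12R)^{-d}e^{-|y-o|/R}\le\pi_o(y)\le e^{d-|y-o|/R},\qquad \sum_o\pi_o(y)\le w_0:=(12e)^d.\tag{15}$$

**Lemma 4:** Let $\pi=\pi_o$. For every $z\in\Lambda$,

$$\sum_{y\in\Lambda}h(y-z)(\pi(y)-\pi(z))\le H_2R^{-2}\pi(z).\tag{16}$$

For $\Gamma\subset\Lambda$, let $\partial\Gamma$ be the set of units outside $\Gamma$ with a nearest neighbor in $\Gamma$. If $\pi(\Gamma)\le1/2$, then

$$\pi(\Gamma)\le24dR\,\pi(\partial\Gamma).\tag{17}$$

**Proof:** Choose signs $\varsigma_i$ such that $f(y)=\exp\sum_i\varsigma_i(g(y_i)-g(o_i))$ equals the unnormalized weight at $z$. Then $f$ majorizes that weight everywhere. Since $|g'|\le1/R$ and $g'$ has Lipschitz constant $R^{-2}$,

$$f(z+s)/f(z)-1\le\sum_i\varsigma_ig'(z_i)s_i+R^{-2}|s|^2e^{|s|/R}.$$

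Multiply by $h(s)$ and sum over $z+s\in\Lambda$. Put $m_i=\min(z_i-1,L-z_i)$. In the $i$-th linear term, the contributions with $|s_i|\le m_i$ cancel in pairs. For the others, $|g'(z_i)s_i|\le R^{-2}s_i^2$. This proves (16).

For (17) we use an elementary product argument (cf. [10]). In one dimension, (14) shows that the mass beyond an edge, as seen from $o$, is at most $6R$ times the smaller weight of its endpoints. Joining two independent samples $Y,Y'$ of $\pi$ to $o$ gives, for every function $f$,

$$\mathbb E|f(Y)-f(Y')|\le12R\sum_{\text{edges }yz}|f(y)-f(z)|\min(\pi(y),\pi(z)).$$

The same inequality follows in dimension $d$ by replacing the coordinates of $Y$ by those of $Y'$ one at a time. For the indicator of $\Gamma$, the left side is $2\pi(\Gamma)(1-\pi(\Gamma))\ge\pi(\Gamma)$, and the right side is at most $24dR\,\pi(\partial\Gamma)$. ∎

Let $H=\sum_sh(s)$, and let $\eta$ be the least value of $h$ at $0$ and its nearest neighbors. Put

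$$a=\frac{\eta\beta\kappa}{50},\qquad \lambda=\frac{\beta}{68w_0HM^2},$$

and fix an integer $R\ge\max\big(R_0,\ 48d(H_2+1)(1+M)^2/a\big)$. None of these constants depends on $L$. Define

$$F_o(t)=\sum_y\pi_o(y)\|B(y,t)\|^2,\qquad T_o=\inf\{t\ge0:F_o(t)\ge1/8\}.$$

**Theorem 3:** For every initial configuration in $\mathcal B^\Lambda$ and every $o\in\Lambda$,

$$\mathbb E\big[F_o(t);\,T_o>t\big]\le\tfrac18e^{-t/(NR^2)}.\tag{18}$$

On the event $T_o=\infty$, all $B(y,t)$ tend to zero almost surely. Moreover, if $F_o(0)\le1/16$ for all $o$ in a set $O\subset\Lambda$, then

$$\mathbb P(T_o<\infty\text{ for all }o\in O)\le e^{-\lambda|O|/16}.\tag{19}$$

**Proof:** Consider one trial with winner $z$. Write $b_y$ and $b_y'$ for the norms before and after it, $b^*=\|B^*\|$, and $\phi=b_z^2-b^{*2}\ge0$. With $h=h(y-z)$, the inequality $b_y'\le(1-h)b_y+hb^*$ gives

$$b_y'^2-b_y^2\le h(b_z^2-b_y^2)-h\big[\phi+(1-h)(b^*-b_y)^2\big].$$

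We have $(b_z-b_y)^2\le2(b^*-b_y)^2+2\phi$, and $1-h\ge\beta$ for $y\ne z$. The bracket is thus at least $\phi/2+\beta(b_z-b_y)^2/4$, and this also holds for $y=z$. For any weight $w\ge0$, the change of $\sum_yw(y)b_y^2$ is therefore at most $X_w-Y_w$, where

$$X_w=\sum_yw(y)h(y-z)(b_z^2-b_y^2),$$

$$Y_w=\sum_yw(y)h(y-z)\Big[\frac\phi2+\frac\beta4(b_z-b_y)^2\Big].$$

First take $w=\pi=\pi_o$, condition on the present state, and suppose that $F_o<1/8$. By symmetry of $h$ and (16),

$$N\,\mathbb EX_\pi\le H_2R^{-2}F_o.$$

The set $\Gamma=\{y:b_y>1/2\}$ has $\pi(\Gamma)\le1/2$. Let $\bar Y_z$ be the expectation of $Y_\pi$ given the winner $z$. For $z\notin\Gamma$, the term $y=z$ and (4) give

$$\bar Y_z\ge\tfrac12\eta\kappa\,\pi(z)b_z^2\ge a\,\pi(z)b_z^2.$$

For $z\in\partial\Gamma$ we even have $\bar Y_z\ge a\pi(z)$. If $b_z\ge1/4$, this follows from the first inequality above. Otherwise a neighbor $y\in\Gamma$ contributes at least $\eta\beta\pi(y)/64\ge\eta\beta\pi(z)/(64e)\ge a\pi(z)$. Using (17), we obtain

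$$F_o\le\sum_{z\notin\Gamma}\pi(z)b_z^2+M^2\pi(\Gamma)\le\frac{24dR(1+M)^2}{a}\,N\,\mathbb EY_\pi.$$

Our choice of $R$ now yields

$$\mathbb E\big(X_\pi-\tfrac12Y_\pi\big)\le-\frac{F_o}{NR^2}.\tag{20}$$

Since $Y_\pi\ge0$, iteration proves (18). Summing (18) over $t$ shows that $F_o(t)\to0$ almost surely on $T_o=\infty$. All weights are positive, so every unit then converges.

For (19), let $0\le w\le w_0$. Both $|X_w|$ and $Y_w$ are at most $w_0HM^2$, and the Cauchy–Schwarz inequality gives $X_w^2\le16w_0HM^2Y_w/\beta$. Hence $\lambda|X_w-Y_w|\le1$ and $\lambda(X_w-Y_w)^2\le Y_w/2$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get

$$e^{\lambda(X_w-Y_w)}\le1+\lambda\big(X_w-\tfrac12Y_w\big).\tag{21}$$

Put $\Psi(t)=\sum_{o\in O}\psi_o(t)$, where $\psi_o(t)=F_o(t)$ for $t<T_o$ and $\psi_o(t)=1/8$ otherwise. Its increment is at most $X_w-Y_w$, with $w$ the sum of $\pi_o$ over those $o\in O$ for which $T_o>t$. By (15), $w\le w_0$. As $X_w$ and $Y_w$ are linear in $w$, (20) and (21) show that $e^{\lambda\Psi(t)}$ is a supermartingale.

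Initially $\Psi\le|O|/16$, whereas on the event in (19) it eventually equals $|O|/8$. Fatou's lemma proves (19). ∎

## 6. Convergence due to Network Size

It remains to show that random trials create sufficiently many centers to which Theorem 3 applies.

**Proof of Theorem 1:** By (15) we can choose $r$, independently of $L$ and $o$, such that $M^2\pi_o\{|y-o|>r\}\le1/50$. Call $o$ a *seed* if $\|B(y)\|\le1/5$ whenever $|y-o|\le r$. A seed has $F_o\le1/25+1/50<1/16$.

Take the recipes of Lemma 3 for this $r$. Let $m$ bound their lengths, and let $D$ be a cube containing their winners and target balls. For a large integer $\ell$, to be fixed independently of $L$, place a block of $\lfloor L/\ell\rfloor^d$ disjoint cells of side $\ell$ in $\Lambda$. Grids with $L<\ell$ are covered by enlarging $K$. In the middle of cell $j$ place a translate $D_j$ of $D$, at distance greater than $\ell/4$ from the outside of the cell. Assign to it a translated recipe with success probability at least $p_0$.

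We inspect the network after $\Theta$ trials, where $\Theta$ is an independent Poisson variable of mean $N\ell^{-d}$. The numbers $n_z$ of trials with winner $z$ are then independent Poisson variables of mean $\ell^{-d}$, and the trial sequences in different cells are independent.

Call a cell *favorable* if its sequence of winners is exactly that of its recipe, and if the recipe, run alone with the actual starting values and velocities, succeeds. These events are independent, each with probability at least

$$p=\frac{p_0}{e\,m!\,\ell^{dm}}.$$

We must allow for trials outside the cell. Such a trial moves unit $y$ by at most $2Mh(y-z)$. The at most $m$ trials of the recipe are Lipschitz maps of the values on $D_j$. Hence there is $\delta_0>0$, independent of $\ell$ and $L$, such that a favorable cell contains a seed at time $\Theta$ provided that

$$Z_j:=\sum_{y\in D_j}\ \sum_{z\notin\text{cell }j}h(y-z)n_z\le\delta_0.$$

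Put $\omega=e^{-\ell}+\sum_{|s|>\ell/4}h(s)$. This decays exponentially in $\ell$, while $p$ decays polynomially. Fix $\ell$ so large that $3\omega/\delta_0\le p/4$.

Let $\mathcal J$ be any set of $q$ cells. We can write $\sum_{j\in\mathcal J}Z_j=\omega\sum_za_zn_z$ with $0\le a_z\le1$ and $\sum_za_z\le\ell^dq$. Therefore

$$\mathbb E\exp\Big(\sum_za_zn_z\Big)=\exp\Big(\ell^{-d}\sum_z(e^{a_z}-1)\Big)\le e^{2q}.$$

Except with probability $e^{-q}$, it follows that $\sum_{j\in\mathcal J}Z_j\le3\omega q$, so that at most $pq/4$ of these cells have $Z_j>\delta_0$. By Chernoff's bound, at least $pq/2$ of them are favorable, except with probability $e^{-pq/8}$. Outside these two events, at least $pq/4$ cells of $\mathcal J$ contain a seed.

Choose one seed in each such cell and apply Theorem 3 from time $\Theta$ on. Say that a seed *survives* if its $F_o$ stays below $1/8$ thereafter. By (19), there is $c_1>0$, independent of $L$ and $\mathcal J$, with

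$$\mathbb P(\text{no chosen seed in }\mathcal J\text{ survives})\le3e^{-c_1q}.\tag{22}$$

A surviving seed implies convergence of all units almost surely. Taking all cells, for which $q\ge N/(2\ell)^d$, proves (7).

For (8), fix $y$ and $1\le k\le\lfloor L/\ell\rfloor$. Choose for $\mathcal J$ a block of $k^d$ cells within distance $2dk\ell$ of $y$. By (15), each chosen seed $o$ satisfies

$$\|B(y,t)\|^2\le(12R)^de^{2dk\ell/R}F_o(t).$$

For $t\ge\Theta$ apply (18), conditionally on the history up to $\Theta$, and sum over the at most $k^d$ seeds. For $t<\Theta$ use $\|B(y,t)\|^2\le M^2e^{-(t-\Theta)/(NR^2)}$. Since

$$\mathbb E\,e^{\Theta/(NR^2)}\le\exp\big(N(e^{1/N}-1)\big)\le e^2,$$

these bounds and (22) give

$$\mathbb E\|B(y,t)\|^2\le3M^2e^{-c_1k^d}+K_1e^{K_1k-t/(NR^2)},$$

with $K_1$ independent of $L,y,k,t$. Now take

$$k=\min\big(\lfloor L/\ell\rfloor,\ \lfloor t/(2K_1NR^2)\rfloor\big).$$

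For $k\ge1$ this yields (8). For $k=0$, the ratio $t/N$ is bounded, and (8) follows from $\|B\|\le M$ by enlarging $K$. ∎

## 7. Conclusion

For a common target matrix and under (H), (U) and (E), we have removed the smallness condition of [1] for large networks, at the price of a failure probability exponentially small in the number of units. For independent, identically distributed starting values and step sizes also obeying (6), the two kinds of traps describe exactly the laws for which this fails. Lateral adjustment contributes in two ways: averaging creates estimates which no isolated unit could reach, and it enables a correct region to spread.

The constants of Theorem 3 are explicit. Those of Theorem 1 come from a compactness argument and may be very unfavorable, so the theorem makes no numerical prediction for the $10\times10$ grid simulated in [1]. Effective constants, and targets which vary with the arm configuration, remain to be treated.

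## References

1. Ritter H., Schulten K.: Extending Kohonen's Self-Organizing Mapping Algorithm to Learn Ballistic Movements. In R. Eckmiller, C. von der Malsburg (Eds.), Neural Computers, Springer 1988

2. Ritter H., Martinetz T., Schulten K.: Neural Computation and Self-Organizing Maps: An Introduction. Addison-Wesley 1992

3. Sanger T.D.: Failure of Motor Learning for Large Initial Errors. Neural Computation **16** (2004)

4. Rolf M., Steil J.J.: Explorative Learning of Inverse Models: a Theoretical Perspective. Neurocomputing **131**, pp. 2–14 (2014)

5. Leibovich G., Jacob G., Avner O., Novik G., Tamar A.: Learning Control by Iterative Inversion. ICML 2023, arXiv:2211.01724

6. Zlatoš A.: Sharp Transition between Extinction and Propagation of Reaction. J. Amer. Math. Soc. **19**, pp. 251–263 (2006)

7. Montanari A., Saberi A.: Convergence to Equilibrium in Local Interaction Games and Ising Models. arXiv:0812.0198 (2008)

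8. Flanders H.: On Spaces of Linear Transformations with Bounded Rank. J. London Math. Soc. **37**, pp. 10–16 (1962)

9. Furstenberg H.: Recurrence in Ergodic Theory and Combinatorial Number Theory. Princeton University Press 1981

10. Bobkov S.G., Houdré C.: Isoperimetric Constants for Product Probability Measures. Ann. Probab. **25**, pp. 184–205 (1997)
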